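# Towards the fundamental limits of consistency training: optimal forward processes and incompressible flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training builds a one-step generator from $T$ successive least-squares regressions along a forward process that turns data into noise. We ask how small its error can be when the forward process is arbitrary. For every target with a finite second moment and every $T$, we determine the least possible loss of variance up to universal constants. The answer is expressed through Brenier's least action principle for incompressible fluids: the rate $1/T$ is attainable exactly when the target can be stirred into an independent copy of itself with finite kinetic energy. For Gaussian-smoothed bounded targets we find the exact leading constant. For finite data sets the rate is $1/\sqrt T$, governed by shortest paths with squared edge lengths. Asymptotically, the optimal fraction of variance lost lies between $\pi^2/(4T)$ and $2/\sqrt{\pi T}$ in every dimension. Gaussian and binary data attain the two ends.

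## 1 Introduction

Consistency models (Song et al., 2023) replace the denoising loop of a diffusion model by a single function evaluation. Li, Huang and Wei (2024) isolated a clean form of their teacher-free training, in which each consistency function is fitted by least squares to the output of the previous one. For a Gaussian forward process in $\mathbb R^d$ with $L_f$-Lipschitz flow maps, they bounded the $W_1$ error after $T$ steps by $\widetilde O(L_f^3d^{5/2}/T)$ plus the regression errors.

This recursion does not need Gaussian noise, a score function or a differential equation. It makes sense along any sequence of random variables that starts at the data and ends at independent noise. One may change the schedule, the noise law or the interpolation, or pass through a latent space. This raises a question:

> How much of the error of consistency training is caused by the choice of forward process, and how much remains under the best possible choice?

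**An overview of our contributions.** Let $D_T(\mu)$ be the least variance that $T$ exact regressions must lose on a target $\mu$. We prove that

$$D_T(\mu)\asymp\inf_\nu\Big\{W_2^2(\mu,\nu)+\frac{A(\nu)}T\Big\}$$

with universal constants. Here $A(\nu)$ is the least action of an incompressible motion of $\nu$ whose final positions are independent of the initial ones. We then obtain sharp asymptotics for smooth targets, for many discrete targets, and for the easiest and hardest targets overall.

The lower bounds hold for all forward processes at once. The processes attaining the upper bounds are built from $\mu$. They show that the lower bounds are tight, and are not proposed as training algorithms.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$. All laws on $\mathbb R^d$ have finite second moments. For $X\sim\mu$ we set $\operatorname{Var}(\mu)=\|X-\mathbb EX\|^2$. The Wasserstein distances are $W_1$ and $W_2$.

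## 2 Preliminaries

### 2.1 Consistency training

Let $X$ be a data point, $Z$ an independent standard Gaussian vector, and $X_t=\sqrt{\overline\alpha_t}X+\sqrt{1-\overline\alpha_t}Z$. The scheme of Li et al. (2024) starts from the identity and chooses $f_t$ to minimize $\|f(X_t)-f_{t-1}(X_{t-1})\|^2$. With exact regressions, the generator is therefore a product of $T$ conditional expectations.

Further guarantees for consistency models appear in Lyu et al. (2023), Dou et al. (2024), Chen et al. (2025) and Spagnoletti et al. (2026). These works bound the error for Gaussian noising. Issenhuth et al. (2025) relate the gap between training and distillation to the variance of the one-sample velocity, and reduce it by making noise and data dependent. We know of no earlier characterization of the error optimized over forward processes.

The closest mathematical precedents concern iterated averaging. Cherny and Grigoriev (2007) and Fritz and Rivera (2025) show that products of conditional expectations can approximate measure-preserving rearrangements. The mechanism is that of a countercurrent heat exchanger. A particular exchange protocol on $2N$ cells has residual close to $1/\sqrt{\pi N}$ (Kolmes and Fisch, 2020; Czartowski et al., 2023). Our upper bounds of order $1/\sqrt T$ adapt this mechanism. The new points there are exact independence at the end, the dependence on the geometry of the target, and optimality among all protocols.

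### 2.2 Generalized incompressible flows

The *action* of a random absolutely continuous path $\omega:[0,1]\to\mathbb R^d$ is

$$\mathcal A(\omega)=\mathbb E\int_0^1|\dot\omega_s|^2\,ds .$$

Call $\omega$ a *mixing flow* for $\nu$ if $\omega_s\sim\nu$ for every $s$ and $\omega_0,\omega_1$ are independent. Define

$$A(\nu)=\inf\{\mathcal A(\omega):\omega\text{ is a mixing flow for }\nu\}\in[0,\infty].$$

For uniform $\nu$, this is Brenier's (1989) relaxed least action problem for the incompressible Euler equations, with the product coupling as endpoint condition. See also Ambrosio and Figalli (2009).

A flow of finite action is *current-free* if $\mathbb E[\dot\omega_s\mid\omega_s]=0$ for almost every $s$. Equivalently,

$$\mathbb E\int_0^1\phi(s,\omega_s)\cdot\dot\omega_s\,ds=0\qquad\text{for all }\phi\in C_c^\infty([0,1]\times\mathbb R^d;\mathbb R^d).\tag{1}$$

Let $A_0(\nu)\ge A(\nu)$ be the least action of a current-free mixing flow.

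The basic example is the *rotation flow* $M_s=\cos(\pi s/2)Z+\sin(\pi s/2)Z'$, with $Z,Z'$ independent standard Gaussians. Its velocity $\dot M_s\sim\mathcal N(0,\frac{\pi^2}4I)$ is independent of $M_s$, so it is current-free.

## 3 A theory of optimal forward processes

### 3.1 Setup

A *forward process* for $\mu$ is a sequence $V_0,\dots,V_T$ of random elements of standard Borel spaces such that $V_0=X\sim\mu$ and $V_T$ is independent of $X$. Nothing else is assumed. Exact consistency training sets $f_0=\mathrm{id}$, $G_0=X$ and

$$G_t=f_t(V_t)=\mathbb E[G_{t-1}\mid V_t],\qquad 1\le t\le T.$$

The generated law $\widehat\mu$ is that of $G_T$. Put

$$L_t=\sum_{k=1}^t\|G_k-G_{k-1}\|^2,\qquad L=L_T,\qquad D_T(\mu)=\inf_V L.$$

The total training loss $L$ also measures the sampling error. We show in Section 4.1 that

$$L=\operatorname{Var}(\mu)-\operatorname{Var}(\widehat\mu)=\sup_{\|\nabla^2\phi\|_{\rm op}\le2}\Big|\int\phi\,d(\mu-\widehat\mu)\Big|,\tag{2}$$

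$$W_2^2(\mu,\widehat\mu)\le L\le2\sqrt{\operatorname{Var}(\mu)}\;W_2(\mu,\widehat\mu).\tag{3}$$

If $|X|\le R$, then also $L\le2R\,W_1(\mu,\widehat\mu)$.

### 3.2 Main results

**Theorem 1.** *For every $d$, every $\mu$ on $\mathbb R^d$ and every $T\ge1$,*

$$\tfrac18K_T(\mu)\le D_T(\mu)\le5K_T(\mu),\qquad K_T(\mu):=\inf_\nu\Big\{W_2^2(\mu,\nu)+\frac{A(\nu)}T\Big\}.$$

Thus a near-optimal forward process first perturbs the data into a law that is easy to stir, and then stirs it. The next result describes when the perturbation is unnecessary.

Call $\mu$ *regular* if it is the image of $\mathcal N(0,I_d)$ under a $C^1$ diffeomorphism $F$ with $DF$ and $DF^{-1}$ bounded. The law of $X+\sigma Z$ is regular for every bounded $X$ and $\sigma>0$, which covers the early-stopped targets of Li et al. (2024). Indeed, the probability flow $du/da=\mathbb E[X\mid aX+Z=u]$, $0\le a\le1/\sigma$, transports the law of $Z$ to that of $X/\sigma+Z$. Its vector field has the bounded Jacobian $a\operatorname{Cov}(X\mid aX+Z=u)$.

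**Theorem 2.**

*(a) For every $\mu$,*
$$A(\mu)\le A_0(\mu)\le\liminf_{T\to\infty}TD_T(\mu)\le\sup_TTD_T(\mu)\le4A(\mu).$$
*In particular, $D_T(\mu)=O(1/T)$ if and only if $A(\mu)<\infty$.*

*(b) If $\mu$ is regular, then $TD_T(\mu)\to A_0(\mu)$.*

*(c) If $d=1$ or $\mu$ is rotationally invariant, then $A_0(\mu)=A(\mu)$.*

For example, the image of $\mathcal N(0,I_d)$ under a $\Lambda$-Lipschitz map has $A\le\pi^2\Lambda^2d/4$, as one sees by mapping the rotation flow.

Now let $\mu$ have finite support $\mathcal X$. The *edge-squared metric* is

$$\mathsf d(x,y)=\min\Big\{\sum_i|x_i-x_{i-1}|^2:\ x=x_0,x_1,\dots,x_k=y\in\mathcal X\Big\}.$$

Put $B(\mu)=\mathbb E\,\mathsf d(X,X')$ for independent $X,X'\sim\mu$.

**Theorem 3.** *For finitely supported $\mu$,*

$$\frac{B(\mu)}{\sqrt{8T}+2}\le D_T(\mu)\le\frac{B(\mu)+o(1)}{\sqrt{\pi T}}.$$

*If $(\mathcal X,\mathsf d)$ embeds isometrically in $\ell_1$, then $\sqrt{\pi T}\,D_T(\mu)\to B(\mu)$.*

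The embedding condition holds for $d=1$, where $\mathsf d$ adds up squared gaps. It also holds for $\mathcal X\subseteq\{0,1\}^d$, where $\mathsf d$ is the Hamming distance.

**Theorem 4.** *There is a universal sequence $\eta_T\to0$ such that, for every $d$, $\mu$ and $T$,*

$$\Big(1-\cos^{2T}\frac{\pi}{2T}\Big)\operatorname{Var}(\mu)\le D_T(\mu)\le\frac{2+\eta_T}{\sqrt{\pi T}}\operatorname{Var}(\mu).$$

*Every Gaussian law attains the lower bound for every $T$. Every law on $\{0,1\}^d$ attains the upper bound asymptotically.*

The left side is at least $\operatorname{Var}(\mu)/T$. So when $|X|\le R$, every forward process has $W_1(\mu,\widehat\mu)\ge\operatorname{Var}(\mu)/(2RT)$. The exponent of $T$ obtained by Li et al. (2024) thus cannot be improved for any nondegenerate bounded target. On a finite data set with at least two points, Theorem 3 shows that no forward process attains that exponent.

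All intermediate rates occur, and even for smooth targets the constant can be very large.

**Corollary 1.**

*(a) If $\mu$ has density proportional to $|x|^\beta$ on $[-1,1]$ with $\beta>1$, then $D_T(\mu)\asymp T^{-(\beta+3)/(2\beta+2)}$, with constants depending on $\beta$.*

*(b) If $\mu=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$ with $R\ge1$, then $\lim_TTD_T(\mu)\ge c\,e^{R^2/2}/R$ for a universal $c>0$.*

**Remark (inexact endpoints).** Li et al. (2024) start from the identity at $X_1$ and stop at a small $\overline\alpha_T>0$. Conditional expectations are contractions, so the first change moves $G_T$ by at most $\|X_1-X\|$. For the second, suppose $|X|\le R$ and couple $X_T$ to noise independent of $X$ with failure probability $\eta$. The last regression loss then changes by at most $4R^2\eta$. Both corrections are $o(1/T)$ for their schedule with large constants, so our lower bounds carry over.

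The idea behind the proofs is as follows. When little variance is lost, every $G_t$ has nearly the law $\mu$. The polygon through $G_0,\dots,G_T$ is then nearly a mixing flow, and its action is exactly $TL$. Conversely, training sees only consecutive pairs $(V_{t-1},V_t)$. A particle can therefore travel far while the Markov chain with the same consecutive pairs hardly moves.

## 4 Proof of Theorem 1

### 4.1 Preliminary properties

The *Markov version* of a sequence $(V_t)$ is the Markov chain $(Y_t)$ with $(Y_{t-1},Y_t)\overset d=(V_{t-1},V_t)$ for all $t$.

**Lemma 1.** *For a forward process, $L=\min_g\|Y_0-g(Y_T)\|^2$, and the minimum is attained at $f_T$. For $\theta\in[0,1]$,*

$$\|Y_0-(1-\theta)f_{t-1}(Y_{t-1})-\theta f_t(Y_t)\|^2=L_{t-1}+\theta^2(L_t-L_{t-1}).\tag{4}$$

*Proof.* The functions $f_t$ depend only on the laws of consecutive pairs. By the Markov property and induction, $f_t(Y_t)=\mathbb E[Y_0\mid Y_t,\dots,Y_T]$. This is a reverse martingale, so its increments are orthogonal. Both claims follow. ∎

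The lemma couples $\mu$ and $\widehat\mu$ through $Y_0$ and $\mathbb E[Y_0\mid Y_T]$. This gives the first identity in (2) and the first bound in (3). A Taylor expansion of $\phi$ at $\mathbb E[Y_0\mid Y_T]$ gives the second identity, with equality at $\phi=|x|^2$. The remaining bounds hold because $\sqrt{\operatorname{Var}}$ is $1$-Lipschitz for $W_2$, and $|x|^2$ is $2R$-Lipschitz on the ball of radius $R$.

The next lemma is the Markov type inequality of Ball (1992).

**Lemma 2.** *If $(Y_t)$ is a stationary reversible Markov chain and $g(Y_0)\in L^2$, then $\|g(Y_T)-g(Y_0)\|^2\le T\|g(Y_1)-g(Y_0)\|^2$.*

*Proof.* Apply the spectral theorem to the transition operator, and use $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$. ∎

**The zigzag extension.** Let $\omega$ be a random path on $[0,1]$ with independent endpoints. Draw independent points $(\xi_k)_{k\in\mathbb Z}$, distributed as $\omega_0$ for even $k$ and as $\omega_1$ for odd $k$. Join neighbouring points by conditionally independent copies of $\omega$ given its endpoints, each run from the even end. This defines a path $\overline\omega$ on $\mathbb R$.

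The law of $\overline\omega$ is invariant under $u\mapsto u+2$ and $u\mapsto-u$. Moreover, for every integer $k$,

$$\overline\omega|_{(-\infty,k]}\ \text{ and }\ \overline\omega|_{[k+1,\infty)}\ \text{ are independent.}\tag{5}$$

In particular, its values at two times at least $2$ apart are independent.

Let $U$ be independent and uniform on $[0,2]$, and set $\Omega_s=\overline\omega_{U+s}$. Then $\Omega$ is stationary and reversible, and $\Omega_s$ has law $\int_0^1\operatorname{Law}(\omega_u)\,du$. If $\omega$ has finite action, then

$$\mathbb E\int_a^b|\dot\Omega_s|^2ds=(b-a)\mathcal A(\omega).\tag{6}$$

### 4.2 Main analysis

**From a flow to a forward process.** Let $\omega$ be a mixing flow for $\nu$ with finite action, and let $\Omega$ be its zigzag extension. Given $U$, the pair $(\Omega_0,\Omega_2)$ has law $\nu\otimes\nu$. Hence $\Omega_0$ and $\Omega_2$ are independent.

Attach $X\sim\mu$ to $\Omega_0$ by an optimal coupling, conditionally independently of everything else. With $h=2/T$, set $V_0=X$ and $V_t=\Omega_{th}$ for $t\ge1$. This is a forward process.

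Let $(Y'_t)_{t=0}^T$ be the stationary reversible chain with pair law $(\Omega_0,\Omega_h)$, and attach $Y_0$ to $Y'_0$ in the same way. Then $(Y_0,Y'_1,\dots,Y'_T)$ is the Markov version of $V$. By (6), $\|Y_1'-Y_0'\|^2\le h^2\mathcal A(\omega)$. Lemmas 1 and 2 give

$$\sqrt L\le\|Y_0-Y'_0\|+\|Y'_0-Y'_T\|\le W_2(\mu,\nu)+2\sqrt{\mathcal A(\omega)/T}.\tag{7}$$

Since $(a+2b)^2\le5(a^2+b^2)$, we obtain $D_T\le5K_T$.

**From a forward process to a flow.** Given a forward process, let $\gamma$ be the piecewise linear path with $\gamma_{t/T}=G_t$. Its endpoints are independent. By its definition and (4),

$$\mathcal A(\gamma)=TL,\qquad W_2^2(\mu,\operatorname{Law}(\gamma_u))\le L\quad(0\le u\le1).\tag{8}$$

Let $\nu=\int_0^1\operatorname{Law}(\gamma_u)\,du$. Mixing the couplings gives $W_2^2(\mu,\nu)\le L$.

Let $\Omega$ be the zigzag extension of $\gamma$. Take an independent speed $\tau$, uniform on $[-3,-2]\cup[2,3]$, and put $\omega_s=\Omega_{s\tau}$. Each $\omega_s$ has law $\nu$.

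Given $(U,\tau)$, the points $\omega_0$ and $\omega_1$ are independent because $|\tau|\ge2$. Their conditional laws depend only on $U\bmod2$ and $(U+\tau)\bmod2$, respectively. These two phases are independent, since $\tau\bmod 2$ is uniform. Hence $\omega$ is a mixing flow for $\nu$.

By (6), its action is $\mathbb E[\tau^2]\,TL=\frac{19}3TL$. Therefore $K_T\le(1+\frac{19}3)L\le8L$. ∎

## 5 Proofs of Theorems 2–4

### 5.1 Proof of Theorem 2

**Part (a).** Taking $\nu=\mu$ in (7) gives $TD_T\le4A(\mu)$. It remains to bound the lower limit.

Consider forward processes of lengths $T_n\to\infty$ whose losses satisfy $T_nL^{(n)}\to\ell<\infty$. Let $\gamma^n$ be their polygons, and put $a_n=\int_0^1|\dot\gamma^n|^2$. Since $\gamma_0^n\sim\mu$ and $\mathbb Ea_n$ is bounded, the pairs $(\gamma^n,a_n)$ are tight in $C([0,1];\mathbb R^d)\times\mathbb R$.

Pass to a subsequence and use Skorokhod's representation. Almost surely, $\gamma^n\to\omega$ uniformly and $a_n$ is bounded, so $\dot\gamma^n\to\dot\omega$ weakly in $L^2[0,1]$. Lower semicontinuity and Fatou's lemma give $\mathcal A(\omega)\le\ell$. Independence of the endpoints passes to the limit, and (8) gives $\omega_s\sim\mu$.

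For $\phi$ as in (1), let $I(\gamma)=\int_0^1\phi(s,\gamma_s)\cdot\dot\gamma_s\,ds$. The variables $I(\gamma^n)$ converge almost surely to $I(\omega)$ and are bounded in $L^2$. So their expectations converge.

For any forward process, $\Delta_t=G_t-G_{t-1}$ satisfies $\mathbb E[\phi(t/T,G_t)\cdot\Delta_t]=0$. Consequently

$$|\mathbb EI(\gamma)|\le\operatorname{Lip}(\phi)\sum_t\mathbb E\big[(T^{-1}+|\Delta_t|)|\Delta_t|\big]\le\operatorname{Lip}(\phi)\big(\sqrt{L/T}+L\big).$$

This tends to zero along our sequence. Thus $\omega$ is current-free, and $A_0(\mu)\le\ell$.

**Part (b).** We need to turn a current-free flow into a forward process without losing a constant factor. On a sphere, a small random rotation provides enough smoothing for this. The following lemma is proved in Appendix A.1.

**Lemma 3.** *Let $\Theta$ be a current-free mixing flow for the uniform law on the unit sphere $\mathbb S\subset\mathbb R^n$, $n\ge3$. Let $O$ be an independent rotation with a smooth density on $SO(n)$. Let $(\theta_t)$ be the Markov version of $(O\Theta_{t/T})_{t=0}^T$. Then $\sup_TT\|\theta_T-\theta_0\|^2<\infty$, and for every $u\in C^1(\mathbb S;\mathbb R^d)$,*

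$$\limsup_{T\to\infty}T\|u(\theta_T)-u(\theta_0)\|^2\le\mathcal A\big(u(O\Theta)\big).$$

*Step 1: lifting to a sphere.* Let $F$ be as in the definition of regularity, with Lipschitz constant $\Lambda$. Let $\omega$ be a current-free mixing flow for $\mu$. By the chain rule, $\zeta=F^{-1}(\omega)$ is a current-free mixing flow for $\mathcal N(0,I_d)$.

For $n>d+4$, take independent rotation flows $N$ in $\mathbb R^{n-d}$ and $M$ in $\mathbb R^n$. Set

$$\rho_s=|(\zeta_s,N_s)|,\qquad\Theta_s=(\zeta_s,N_s)/\rho_s.$$

Almost surely $N$ never vanishes, and $\Theta$ is a mixing flow on $\mathbb S$. Its action is finite, because $|\dot\Theta_s|^2\le(|\dot\zeta_s|^2+|\dot N_s|^2)/|N_s|^2$ and the numerator is independent of the denominator. It is current-free by the chain rule.

*Step 2: the forward process.* Let $\Pi$ project onto the first $d$ coordinates, and put $g(\theta,m)=F(|m|\Pi\theta)$. With $O$ as in Lemma 3, define

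$$V_0=g(O\Theta_0,M_0),\qquad V_t=(O\Theta_{t/T},M_{t/T})\quad(t\ge1).$$

This is a forward process for $\mu$. Let $(\theta_t)$ and $(m_t)$ be independent Markov versions of its two components. Lemma 1 gives

$$\sqrt{D_T}\le\|g(\theta_0,m_0)-g(\theta_T,m_0)\|+\Lambda\sqrt{d/n}\;\big\||m_T|-|m_0|\big\|.$$

Since $\frac d{ds}|M_s|\sim\mathcal N(0,\pi^2/4)$, Lemma 2 bounds the last norm by $\pi/(2\sqrt T)$.

For the first term, condition on $\kappa=|m_0|$ and apply Lemma 3. Its first assertion supplies an integrable dominating function $C\Lambda^2\kappa^2$, so the upper limit passes through the expectation over $\kappa$. We get

$$\limsup_T\sqrt{TD_T}\le\mathcal A\big(F(\kappa\Pi O\Theta)\big)^{1/2}+\frac\pi2\Lambda\sqrt{d/n},\tag{9}$$

where $\kappa\sim\chi_n$ is independent of $(O,\zeta,N)$.

*Step 3: removing the smoothing.* Let the law of $O$ concentrate at the identity. Since $DF$ is bounded and continuous, the action in (9) tends to $\mathcal A(F(z^n))$, where $z^n=\kappa\zeta/\rho$. We have

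$$\dot z^n=\frac\kappa\rho\Big(I-\frac{\zeta\zeta^\top}{\rho^2}\Big)\dot\zeta-\frac{\kappa\,(N\cdot\dot N)}{\rho^3}\,\zeta .$$

Let $n\to\infty$. The matrix multiplying $\dot\zeta$ tends to $I$ in probability. Its norm is at most $\kappa/|N|$, which is independent of $\zeta$ and bounded in $L^4$. The last term has second moment at most $\frac{\pi^2}4nd\,\mathbb E|N_s|^{-4}=O(1/n)$.

Hence $\dot z^n\to\dot\zeta$ in $L^2(ds\otimes\mathbb P)$, while $z^n\to\zeta$ in probability. It follows that $\mathcal A(F(z^n))\to\mathcal A(\omega)$. Thus $\limsup TD_T\le\mathcal A(\omega)$. Taking the infimum over $\omega$ and using (a) proves (b).

**Part (c).** Let $\omega$ be a mixing flow of finite action. For smooth $\Psi$ with bounded first derivatives, differentiate $\Psi(s,\omega_s)$ and use that the law of $\omega_s$ is constant. This shows that the integral in (1) vanishes for $\phi=\nabla_x\Psi$. In dimension one, every test field has this form.

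If $\mu$ is rotationally invariant, replace $\omega$ by $Q\omega$, with $Q$ independent and Haar distributed on $O(d)$. This is a mixing flow with the same action. Testing it against $\phi$ amounts to testing $\omega$ against $\mathbb E[Q^\top\phi(s,Qx)]$. That field is radial, hence a gradient. ∎

### 5.2 Proof of Theorem 3

We use two lemmas, proved in Appendices A.2 and A.3. Let $S_k$ be a simple symmetric random walk, and recall that

$$\mathbb E|S_{2T}|=2T\binom{2T}T4^{-T}\le2\sqrt{T/\pi}.\tag{10}$$

**Lemma 4.** *Let $\Omega$ be a stationary reversible process with $\Omega_0\sim\mu$, and put $v(s)=\|\Omega_s-\Omega_0\|^2$. Suppose $\Omega_0$ is independent of $(\Omega_s)_{s\ge\ell}$. With $h=(1+T^{-1/4})\ell/T$,*

$$D_T(\mu)\le\tfrac12\mathbb E\,v(hS_{2T})+4e^{-\sqrt T/4}\operatorname{Var}(\mu).$$

**Lemma 5.** *If $\mu$ is Bernoulli with parameter $p$, then $\liminf_T\sqrt{\pi T}\,D_T(\mu)\ge2p(1-p)$.*

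**The lower bound.** Let $r(z)=\operatorname{dist}(z,\mathcal X)$. Chu, Miller and Sheehy (2020) proved that, for any finite $\mathcal X\subset\mathbb R^d$ and $x,y\in\mathcal X$,

$$\mathsf d(x,y)=4\inf_\gamma\int r(\gamma_s)|\dot\gamma_s|\,ds,$$

where the infimum is over piecewise $C^1$ paths from $x$ to $y$.

Given a forward process, draw $X'$ from $V_T$ with fresh randomness so that $(X',V_T)\overset d=(Y_0,Y_T)$. Then $X'\sim\mu$ is independent of $X$, and $\|X'-G_T\|^2=L$. Apply the formula to the polygon $G_0,\dots,G_T,X'$.

The last segment contributes at most $L/2$ to the expected integral. By (4) and Cauchy–Schwarz, segment $t$ contributes at most

$$\Big[\Big(L_{t-1}+\frac{L_t-L_{t-1}}3\Big)(L_t-L_{t-1})\Big]^{1/2}\le\Big[\frac{L_t^2-L_{t-1}^2}2\Big]^{1/2}.$$

These terms sum to at most $L\sqrt{T/2}$. Hence $B(\mu)\le(\sqrt{8T}+2)L$.

**The upper bound.** Fix a small $\epsilon>0$. Constants in $O(\epsilon)$ depend only on $\mu$. We first construct a discrete analogue of a mixing flow.

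For $x,y\in\mathcal X$, let $q_{xy}$ be an even, $2$-periodic step function. It equals $x$ on $[0,\frac12-\epsilon]$, equals $y$ on $[\frac12+\epsilon,1]$, and visits the points of a shortest route in between.

Take independent $X,X'\sim\mu$ and $U'$ uniform on $[0,2]$. The path $s\mapsto q_{XX'}(U'+s)$, $0\le s\le1$, has three properties:

- Its marginal $\mu'$ does not depend on $s$.
- Its expected sum of squared jumps is $B(\mu)$.
- Its endpoint law is within $2\epsilon$ of $\mu\otimes\mu$ in total variation.

Because $\mathcal X$ is finite, $\mu=\alpha\mu'+(1-\alpha)\mu''$ for a probability measure $\mu''$ and some $\alpha=1-O(\epsilon)$. With probability $1-\alpha$, replace the path by a constant drawn from $\mu''$. All marginals are now $\mu$, and the endpoint law is within $O(\epsilon)$ of $\mu\otimes\mu$.

Couple maximally, conditionally on the starting point. This yields a point with law $\mu$ that is independent of the start and differs from the end with probability $O(\epsilon)$. Append a jump to that point. Finally, reparametrize so that all jumps occur in $[\frac12-\epsilon,\frac12+\epsilon]$.

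The resulting step path has marginals $\mu$, independent endpoints and boundedly many jumps. Its expected sum of squared jumps is $J\le B(\mu)+O(\epsilon)$.

Let $\Omega$ be its zigzag extension, and put $\ell=1+3\epsilon$. Choose the integer $k$ with $U\in[k-\frac12-\epsilon,k+\frac12-\epsilon)$. Given $U$, the point $\Omega_0$ is determined by $\overline\omega|_{(-\infty,k]}$, and $(\Omega_s)_{s\ge\ell}$ is determined by $\overline\omega|_{[k+1,\infty)}$. Also, $\Omega_0$ is independent of $U$. By (5), Lemma 4 applies.

Dominated convergence gives $v(s)/|s|\to J$ as $s\to0$. Since $v$ is bounded, for each $\eta>0$ we have $v(s)\le(J+\eta)|s|+C_\eta s^2$. Lemma 4 and (10) yield $\limsup\sqrt{\pi T}D_T\le J\ell$. Now let $\epsilon\to0$.

**The $\ell_1$ case.** A finite $\ell_1$ metric is a nonnegative combination of cuts:

$$\mathsf d(x,y)=\sum_jw_j|1_{E_j}(x)-1_{E_j}(y)|.$$

Let $Y_0'$ be a conditionally independent copy of $Y_0$ given $Y_T$. By Lemma 1 and $|x-y|^2\ge\mathsf d(x,y)$,

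$$L=\tfrac12\|Y_0-Y_0'\|^2\ge\sum_jw_j\cdot\tfrac12\|1_{E_j}(Y_0)-1_{E_j}(Y_0')\|^2.$$

The factor multiplying $w_j$ is the loss of the forward process $(1_{E_j}(X),V_1,\dots,V_T)$. Lemma 5 therefore gives

$$\liminf_T\sqrt{\pi T}D_T\ge\sum_j2w_j\,\mu(E_j)(1-\mu(E_j))=B(\mu).\qquad∎$$

### 5.3 Proof of Theorem 4

**The lower bound.** The argument is the familiar one for a chain of polarizers, or for Zeno dragging (Aharonov and Vardi, 1980).

Center $X$. If $G_T=0$, there is nothing to prove. Otherwise, let $\vartheta_t\in[0,\pi/2)$ be the angle in $L^2$ between $G_{t-1}$ and $G_t$. Then $\|G_t\|=\|G_{t-1}\|\cos\vartheta_t$. Independence makes $G_0$ and $G_T$ orthogonal, so $\sum_t\vartheta_t\ge\pi/2$. As $\log\cos$ is concave and decreasing,

$$\|G_T\|\le\|X\|\cos^T\frac\pi{2T}.$$

The bound follows from (2).

For centered Gaussian $X$ and an independent copy $X'$, take $V_t=\cos(\frac{\pi t}{2T})X+\sin(\frac{\pi t}{2T})X'$. Then $G_t=\cos^t(\frac\pi{2T})V_t$, so equality holds.

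**The upper bound.** Let $(\xi_k)_{k\in\mathbb Z}$ be independent with law $\mu$. Set $\Omega_s=\xi_{\lfloor s+U\rfloor}$, with $U$ independent and uniform on $[0,1)$. Lemma 4 applies with $\ell=1$ and $v(s)\le2|s|\operatorname{Var}(\mu)$. By (10),

$$D_T(\mu)\le\Big(\frac{2(1+T^{-1/4})}{\sqrt{\pi T}}+4e^{-\sqrt T/4}\Big)\operatorname{Var}(\mu).$$

On $\{0,1\}^d$ we have $\mathsf d(x,y)=|x-y|^2$, so $B(\mu)=2\operatorname{Var}(\mu)$. Theorem 3 gives asymptotic equality. ∎

## 6 Discussion

The error that consistency training cannot avoid is a geometric property of the target: the cost of stirring it, or a nearby law, into independence. Bottlenecks raise this cost, and gaps between data points force the rate $1/\sqrt T$. The optimal relative loss of variance has a bound that is free of the dimension. Any further growth with $d$ in that quantity comes from the chosen forward process.

Three questions remain open here. We do not know whether $TD_T\to A_0$ for every target, or whether $A_0$ can exceed $A$. For general finite supports, a factor $\sqrt{8/\pi}<1.6$ separates the bounds of Theorem 3.

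Our lower bounds concern least-squares regression on the previous output, with terminal noise independent of the data. They do not cover modified labels, other losses, post-processing or dependent couplings.

## Appendix A: Proof of auxiliary results

### A.1 Proof of Lemma 3

First let $u$ be smooth and real-valued. Write $\Xi_t=O\Theta_{t/T}$ and $I_t=[\frac{t-1}T,\frac tT]$, and define

$$r_t(\Xi_t)=\mathbb E[u(\Xi_t)-u(\Xi_{t-1})\mid\Xi_t].$$

We show that these drifts are negligible. Let $p$ be the density of $O$ with respect to Haar probability measure. For bounded measurable $\psi$ on $\mathbb S$, put

$$b(x,y)=\int\psi(Qx)\,k(Q,y)\,dQ,\qquad k(Q,y)=p(Q)\,Q^\top\nabla u(Qy).$$

Given $x,x'\in\mathbb S$, choose a rotation $Q_0$ with $Q_0x=x'$ and $\|Q_0-I\|_{\rm op}=|x-x'|$. Substitute $Q\mapsto QQ_0^{-1}$ in $b(x',y)$. Since $k$ is smooth on a compact set,

$$|b(x',y)-b(x,y)|\le C\|\psi\|_{L^1}|x-x'|,$$

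where $C$ depends only on $p$ and $u$. As $\Theta$ is current-free,

$$\mathbb E[\psi(\Xi_t)r_t(\Xi_t)]=\int_{I_t}\mathbb E\big[\big(b(\Theta_{t/T},\Theta_s)-b(\Theta_s,\Theta_s)\big)\cdot\dot\Theta_s\big]\,ds.$$

The absolute value of the right side is at most

$$C\|\psi\|_{L^1}\,\mathbb E\Big(\int_{I_t}|\dot\Theta_s|\,ds\Big)^2\le\frac CT\|\psi\|_{L^1}\,\mathbb E\int_{I_t}|\dot\Theta_s|^2ds.$$

The point $\Xi_t$ is uniform, so duality gives $\sum_t\|r_t\|_{L^\infty}\le C\mathcal A(\Theta)/T$.

The variables $u(\theta_t)-u(\theta_{t-1})-r_t(\theta_t)$ are reverse martingale differences. Their squared norms sum to at most

$$\sum_t\|u(\Xi_t)-u(\Xi_{t-1})\|^2\le\mathcal A(u(O\Theta))/T.$$

Therefore

$$\|u(\theta_T)-u(\theta_0)\|\le\sqrt{\mathcal A(u(O\Theta))/T}+C\mathcal A(\Theta)/T.$$

Summing squares over coordinates proves the claim for smooth vector-valued $u$. The coordinate functions give $\sup_TT\|\theta_T-\theta_0\|^2<\infty$. This uniform bound extends the claim to all $C^1$ functions by approximation in the $C^1$ norm. ∎

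### A.2 Proof of Lemma 4

Center $\mu$. For $1\le t\le T$, let $\widetilde V_t$ be the array $(\Omega_{(t+k)h})_{|k|\le T}$ modulo the reversal $k\mapsto-k$. The law of the array is invariant under reversal. Conditioning a function of it on $\widetilde V_t$ therefore averages its values over the two orientations.

Starting from $\widetilde G_0=\Omega_0$, induction gives

$$\widetilde G_t:=\mathbb E[\widetilde G_{t-1}\mid\widetilde V_t]=\sum_k\mathbb P(S_t=k)\,\Omega_{(t+k)h}.$$

The total loss of these regressions is

$$\operatorname{Var}(\mu)-\|\widetilde G_T\|^2=\tfrac12\mathbb E\,v(hS_{2T}).$$

It remains to make the last variable independent of $\Omega_0$. Put $\delta=T^{-1/4}$. Keep $V_t=\widetilde V_t$ for $1\le t<T$, and set

$$V_T=\sum_{|k|\le\delta T/2}\mathbb P(S_T=k)\,\Omega_{(T+k)h}.$$

Every time in this sum is at least $(1-\delta/2)(1+\delta)\ell\ge\ell$. So $V_T$ is independent of $V_0=\Omega_0$.

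Moreover, $V_T$ is a function of $\widetilde V_T$. The last regression loss is thus at most

$$\|\widetilde G_{T-1}-V_T\|^2=\|\widetilde G_{T-1}-\widetilde G_T\|^2+\|\widetilde G_T-V_T\|^2.$$

Hoeffding's inequality gives $\|\widetilde G_T-V_T\|\le2e^{-\delta^2T/8}\sqrt{\operatorname{Var}(\mu)}$, which completes the proof. ∎

### A.3 Proof of Lemma 5

We write $L$ as the expectation of a nonnegative path cost, and bound the cost of crossing $[0,1]$. Gaussian profiles play a related role in the work of Mertens and Zamir (1977) on bounded martingales.

**A family of potentials.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $s\in(0,1]$, set $\lambda=\sqrt{s/(2-s)}$ and

$$C_s(x)=2\int_0^x\Phi\big(\lambda\Phi^{-1}(y)\big)\,dy,\qquad0\le x\le1.$$

Then $C_s(0)=0$, $C_s(1)=1$ and $C_1(x)=x^2$. With $z=\Phi^{-1}(x)$, differentiation gives

$$C_s''(x)=2\lambda\frac{\varphi(\lambda z)}{\varphi(z)}\ge2\lambda,\qquad\Gamma_s(x):=-\partial_sC_s(x)=\frac{1+\lambda^2}{2\lambda}\varphi(\lambda z)\varphi(z).$$

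Consequently $w_s:=\sqrt{2\Gamma_sC_s''}=\sqrt{2(1+\lambda^2)}\,\varphi(\lambda z)$ satisfies

$$0\le w_s\le1,\qquad\int_0^1w_s(x)\,dx=\frac1{\sqrt\pi}\quad\text{for every }s.\tag{11}$$

Fix $\delta\in(0,1/4)$ and let $s_t=\delta+(1-\delta)t/T$. Define

$$c_t(y,x)=\big[C_{s_{t-1}}(y)-C_{s_{t-1}}(x)-C'_{s_{t-1}}(x)(y-x)\big]+\big[C_{s_{t-1}}(x)-C_{s_t}(x)\big].$$

Both brackets are nonnegative. Since $\mathbb E[G_{t-1}\mid G_t]=G_t$, telescoping gives

$$\mathbb E\sum_tc_t(G_{t-1},G_t)=\mathbb EC_\delta(X)-\mathbb EG_T^2=L.\tag{12}$$

**The cost of a crossing.** Let $x_0,\dots,x_T\in[0,1]$ have one endpoint at most $\delta$ and the other at least $1-\delta$. We claim that, uniformly over such sequences,

$$\sqrt T\sum_tc_t(x_{t-1},x_t)\ge\sqrt{1-\delta}\,\big(\pi^{-1/2}-2\delta\big)-o(1).\tag{13}$$

We may assume the total cost is at most $T^{-1/2}$. The first bracket then forces every step to be $O_\delta(T^{-1/4})$. The second bracket allows only $O_\delta(\sqrt T)$ of the points to lie in $[\delta/2,1-\delta/2]$.

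Choose a minimal run $x_a,\dots,x_b$ that crosses $[\delta,1-\delta]$. For large $T$ it lies in $[\delta/2,1-\delta/2]$. Hence $s_b-s_a=O_\delta(T^{-1/2})$.

The functions $C''$ and $\Gamma$ are continuous and positive on $[\delta,1]\times[\delta/2,1-\delta/2]$. Thus, uniformly for $a<t\le b$,

$$\begin{aligned}c_t(x_{t-1},x_t)&\ge(1-o(1))\Big(\tfrac12C''_{s_a}(x_t)|x_t-x_{t-1}|^2+\tfrac{1-\delta}T\Gamma_{s_a}(x_t)\Big)\\&\ge(1-o(1))\sqrt{\tfrac{1-\delta}T}\;\Big|\int_{x_{t-1}}^{x_t}w_{s_a}(x)\,dx\Big|.\end{aligned}$$

The second line uses the arithmetic–geometric mean inequality. Summing over the run and using (11) proves (13).

**Conclusion.** It suffices to consider forward processes with $L\to0$. By (3), $G_T$ then converges in law to $\mu$, and it is independent of $G_0$. The probability that $(G_t)$ has endpoints as in (13) therefore tends to $2p(1-p)$. Combine (12) and (13), and let $\delta\to0$. ∎

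### A.4 Proof of Corollary 1

Let $\nu$ be a law on $\mathbb R$ with distribution function $H$ and $A(\nu)<\infty$. For a mixing flow $\omega$ and continuous, compactly supported $w\ge0$, we have $|\int_{\omega_0}^{\omega_1}w|\le\int_0^1w(\omega_s)|\dot\omega_s|\,ds$. Taking expectations and applying Cauchy–Schwarz gives

$$2\int wH(1-H)\,dx\le\|w\|_{L^2(\nu)}\sqrt{A(\nu)}.\tag{14}$$

We use $w(x)=(\epsilon-|x|)_+$.

**Part (b).** Take $\nu=\mu$ and $\epsilon=1/R$. The left side of (14) is $\gtrsim R^{-2}$, while $\|w\|_{L^2(\mu)}^2\lesssim R^{-3}e^{-R^2/2}$. So $A(\mu)\gtrsim e^{R^2/2}/R$, and Theorem 2 applies.

**Part (a).** Take $\epsilon=T^{-1/(2\beta+2)}$, so that $\epsilon^{1-\beta}/T=\epsilon^{\beta+3}$. By Theorem 1 it suffices to show $K_T\asymp\epsilon^{\beta+3}$ for large $T$.

Suppose $W_2^2(\mu,\nu)\le\epsilon^{\beta+3}$. Since $w$ is $1$-Lipschitz, $\|w\|_{L^2(\nu)}\lesssim\epsilon^{(\beta+3)/2}$. For large $T$, the function $H(1-H)$ is bounded below on $[-\epsilon,\epsilon]$. Then (14) gives $A(\nu)\gtrsim\epsilon^{1-\beta}$. This proves the lower bound.

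For the upper bound, take the quantile function of $\mu$ and interpolate it linearly on the interval where its values lie in $[-\epsilon,\epsilon]$. Call the result $q$, and let $\nu$ be the corresponding law. Then

$$W_2^2(\mu,\nu)\lesssim\epsilon^{\beta+3},\qquad\int_0^1q'(u)^2du\lesssim\epsilon^{1-\beta}.$$

Let $U$ and $\tau$ be independent and uniform on $[0,2]$ and $[-1,1]$, respectively. The path $q(\operatorname{dist}(U+s\tau,2\mathbb Z))$ is a mixing flow for $\nu$ with action $\frac13\int_0^1(q')^2$. Hence $K_T\lesssim\epsilon^{\beta+3}$. ∎
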